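# Non-resonant Path Delays Identify Causal Effects in Granger Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality mistakes hidden common drivers for causes, and no test can correct this in every network. We show that it can be corrected for almost every assignment of delays to the edges. Consider a stable linear network with rational filters, feedback and any finite number of hidden nodes, whose graph, filters and delays are all unknown. If the delays are *non-resonant*, the power spectrum of $X$ and its cross-spectrum with $Y$ determine the total causal effect of $X$ on $Y$ at all lags, provided that some signal reaches $X$ by two different routes. This proviso holds throughout any recurrent network, and it cannot be dropped. The result needs no instrument, faithfulness assumption or non-Gaussian noise, and it yields a consistent test of causality in the presence of hidden variables. Under faithfulness we prove a non-parametric counterpart, in which only the output latency of the cause has to be generic.

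## 1 Introduction

Recordings of large systems are nearly always partial. An electrode array samples a small share of a neural circuit, a climate archive covers a few of the interacting fields, and a social media crawl misses most of what its users read. The analyst still wants to know what would happen to one recorded series if another were changed.

Unrecorded series raise two challenges: (i) they create dependence between series that have no effect on each other, and (ii) they distort the size of the effects that do exist. Both are hardest when a hidden series is at once a confounder, a mediator and part of a feedback loop, which is the usual situation in a recurrent network.

Granger causality [8] relies on the precedence of causes over effects. Bahadori and Liu [1] proposed to use the amount of precedence as well. They attached a delay to each edge and a signed *path delay* to each path, and used its sign to discard confounding paths. Their criterion takes the hidden graph and its delays as prior knowledge, and assumes that the hidden series are white. Without prior knowledge their conclusion is negative: hidden variables rule out a consistent test [1, Proposition 4.1]. Their consistency results therefore assume causal sufficiency.

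In this paper we show that the arithmetic of path delays carries much more information than their signs. When the edge delays satisfy no short integer relation, causal and confounding paths have different delays. The difficulty is to decide which are which without knowing the graph. The cause itself supplies the answer. If it has an *echo*, meaning that some signal reaches it by two routes, then every confounding path inherits this echo in a two-sided regression, while a purely causal path does not. Figure 1 lists the results that follow.

| Result | Conclusion |
|---|---|
| Lemmas 3.1–3.3 ⇒ **Theorem 3.1** | Two spectra identify the total effect of a series with an echo |
| Corollary 3.1 | The causal graph of the observed series is identified |
| Proposition 3.1 | Without an echo, confounding can reproduce the two spectra |
| Proposition 4.1 | A consistent test exists without causal sufficiency |
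| **Theorem 4.1** | Effects are identified in faithful non-linear networks |

*Figure 1: Outline of the results.*

Section 2 fixes the model and reviews earlier work. Section 3 treats identification in linear networks, and Section 4 treats consistency and non-linear networks. Complete proofs are in Section 6.

## 2 Preliminaries and Related Work

A *network* is a finite directed graph in which cycles, self-loops and parallel edges are allowed. Each edge $e$ has a delay $\tau_e>0$ and a non-zero, causal, stable, real rational filter $a_e$. The nodes carry scalar stationary series

$$X_v(t)=\sum_{e:\,u\to v}(a_e*X_u)(t-\tau_e)+\varepsilon_v(t). \tag{2.1}$$

The noises are centered and mutually uncorrelated. Their spectra are $\sigma_v=|b_v|^2$, where each $b_v$ is a filter of the same kind. Time is either continuous, or discrete with integer delays. A node's own short memory, such as a leak or an autoregressive polynomial, is absorbed into its filters.

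Let $A_{vu}(\omega)=\sum_{e:u\to v}a_e(\omega)e^{-i\omega\tau_e}$. We assume that the network is stable, so its transfer matrix and spectrum are

$$T=(I-A)^{-1},\qquad S=T\,\mathrm{diag}(\sigma)\,T^*. \tag{2.2}$$

We also assume *small gain*: the matrix with entries $\sum_{e:u\to v}|a_e(\omega)|$ has spectral radius below one. In discrete time we require this for all $\omega$, which is the usual condition for stability regardless of the delays. In continuous time we require it only for large $\omega$, so it is automatic when every cycle contains a strictly proper filter.

Fix distinct observed nodes $x,y$, with series $X,Y$. All other nodes may be hidden. The response of $Y$ to a signal injected at $x$ is $T_{yx}$. The *total effect* $H_y=T_{yx}/T_{xx}$ is the transfer function from $X$ to $Y$ when $X$ is set by intervention.

A *trek* from $u$ to $v$ is a pair of directed walks, possibly of length zero, from a common node to $u$ and to $v$. Its delay is the delay of the second walk minus that of the first. This is the path delay of [1] for a path without colliders. Expanding (2.2) writes $S_{vu}$ as a sum over treks [20].

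Earlier work restricts the hidden network, assumes that it is known, or identifies less than the effect. Eichler [5] gives graphical criteria for spurious Granger causality. Constraint-based methods return an equivalence class of graphs [7], or select the causes of a target that has no descendants [14]. Geiger et al. [6] identify autoregressive coefficients from non-Gaussian noise when hidden series do not outnumber observed ones. From covariances, under further restrictions, they obtain finitely many candidates. Salehkaleybar et al. [18] recover the lengths of hidden paths when the hidden subgraph is acyclic and its noise is weak. Other results need a known graph [13, 16], an instrument [15], or full observation with known delays [3].

The closest result is that of Hochsprung, Runge and Gerhardus [12], who use lag structure to identify direct effects without auxiliary series. Their sufficient conditions assume a known lagged graph, generic coefficients and no edge from an observed series to a hidden one. Theorem 3.1 needs none of these, and asks for non-resonant delays instead.

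We borrow three ideas. Gutkin and Smilansky [9] used rationally independent edge lengths to recover a quantum graph from its eigenvalues. Two-sided regression as a diagnostic of exogeneity is due to Sims [19]. Separating echoes through the logarithm of a spectrum is the cepstral method [2], which we use on an ordered lattice as in [11].

## 3 Separating causes from unobserved confounders by their delays

We begin with an example. Let $Z,\varepsilon_x,\varepsilon_y$ be white with unit variance, and let

$$\begin{aligned}X(t)&=aX(t-g)+Z(t-\tau_1)+\varepsilon_x(t),\\ Y(t)&=bX(t-\tau)+cZ(t-\tau_2)+\varepsilon_y(t).\end{aligned}$$

Write $z^s$ for a delay by $s$. The regression of $Y$ on the past and future of $X$ is the filter

$$S_{yx}/S_{xx}=b\,z^{\tau}+\tfrac c2\,z^{\tau_2-\tau_1}(1-az^{g}).$$

If $a=0$ and $\tau_2>\tau_1$, the two terms look alike. This is the co-parent obstruction of [1]. If $a\ne0$, the spurious term is followed by an echo and the causal term stands alone. Our aim is to turn this observation into a rule for all networks.

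**Definition 3.1.** *A node $x$ has an* echo *if some node, possibly $x$, has two distinct directed walks to $x$.*

Every node on a cycle, or downstream of one, has an echo. So does every node downstream of two parallel routes.

**Definition 3.2.** *Let $m$ bound the numbers of nodes and of edges. In discrete time let $q$ bound the degrees of the numerators and denominators of all filters, and in continuous time put $q=0$. Let $M=(q+1)(4m)^{2m+1}$. The network is* non-resonant *if every non-zero integer vector $c$ with $\max_e|c_e|\le M$ satisfies*

$$c\cdot\tau\ne0\ \text{ in continuous time},\qquad |c\cdot\tau|>M\ \text{ in discrete time}.$$

In continuous time this excludes finitely many hyperplanes. Almost every delay vector is rationally independent, and hence non-resonant for every $m$. For such networks no bound on the size is needed. Integer delays drawn uniformly from $\{1,\dots,D\}$ are resonant with probability at most $(2M+1)^{m+1}/D$.

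**The Lifted Network** Non-resonance lets us treat the delays as independent directions of time. A *lifted network* has constant non-zero complex gains satisfying the small gain condition, constant positive noise variances, and delays $\gamma_e$ that are linearly independent vectors of a lattice $\Gamma=\mathbb Z^d$. Its matrices $A,T,S$ are functions on the $d$-dimensional torus, with the character $z^{\gamma_e}$ in place of $e^{-i\omega\tau_e}$. For such a function, $\operatorname{supp}f$ is the set of exponents with non-zero Fourier coefficient. Spans and linear functionals are over $\mathbb Q$.

**Lemma 3.1.** *Let two networks be non-resonant for the same $m,q$. There are an interval of frequencies, a lattice $\Gamma$, vectors $\gamma_e\in\Gamma$ for the edges of both networks, and a functional $\ell$ positive on all $\gamma_e$, with the following properties.*

1. *For each $\omega$ in the interval, the gains $a_e(\omega)e^{-i\omega\tau_e}$, variances $\sigma_v(\omega)$ and delays $\gamma_e$ define two lifted networks.*
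2. *If an entry of $S$ is the same in the two original networks, it is the same in the lifted networks.*
3. *If a minor of $I-A$ vanishes identically in an original network, it vanishes in the lifted network.*

*Proof.* See Section 6.2. The short relations between the two sets of delays cannot combine into a relation within one set.

**The Cut Network** Delete all edges out of $x$, and let $\Psi$ be the spectrum of what remains. Let $G$ be the total weight of the *return walks*, which leave $x$ and end at their first return to it. For $v\ne x$, the effect $H_v$ is the total weight of the walks from $x$ to $v$ that never return to $x$. Then

$$S_{xx}=\frac{\Psi_{xx}}{|1-G|^2},\qquad R_v:=\frac{S_{vx}}{S_{xx}}=H_v+(1-G)B_v,\qquad B_v:=\frac{\Psi_{vx}}{\Psi_{xx}}. \tag{3.1}$$

In a lifted network, choose a functional $\chi$ equal to $1$ on the delays of the edges out of $x$ and to $0$ on the other delays. We call $\chi(\lambda)$ the *degree* of $z^\lambda$. The functions $\Psi$ and $B_v$ have degree $0$, whereas $G$ and $H_v$ have degree $1$. If $\chi$ were known, (3.1) would give the effect at once. The next two lemmas recover enough of $\chi$ from the data. The first separates feedback through $x$ from everything else that colors its spectrum.

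**Lemma 3.2.** *In a lifted network, a functional is bounded on $\operatorname{supp}(1/S_{xx})$ if and only if it vanishes on $\operatorname{supp}\Psi_{xx}$.*

*Proof.* See Section 6.3. Echoes that do not pass through $x$ create zeros of $S_{xx}$, and no choice of gains cancels them.

The second lemma says that no ancestor can imitate $x$.

**Lemma 3.3.** *In a lifted network in which $x$ has an echo, $R_u$ is not a monomial for any ancestor $u\ne x$ of $x$.*

*Proof.* Section 6.4 gives an induction on the number of edges.

We can now state the main result.

**Theorem 3.1.** *Consider two networks containing $x$ and $y$ that are non-resonant for the same $m,q$. Their hidden nodes, graphs, filters and delays may differ. Suppose that they have the same $S_{xx}$ and $S_{yx}$, and that $x$ has an echo in one of them. Then they have the same $T_{xx}$, the same $T_{yx}$ and the same total effect $H_y$.*

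*Proof.* Section 6.5 shows that the following procedure recovers the effect after lifting.

1. Let $W$ be the common kernel of the functionals that are bounded on $\operatorname{supp}(1/S_{xx})$.
2. Keep the terms of $\log S_{xx}$ whose exponents lie outside $W$ and have $\ell>0$. Their sum is $-\log(1-G)$.
3. Split $R_y$ into pieces along the cosets of the span of $\operatorname{supp}S_{xx}$. Discard the pieces that are monomials, and keep the part of lowest degree of each other piece. The sum is $B_y$. Steps 1 and 2 determine the differences of degree within a piece.
4. Return $H_y=R_y-(1-G)B_y$.

**Corollary 3.1.** *Among non-resonant networks with given $m,q$, suppose that every node of an observed set $O$ has an echo. Then $S_{OO}$ determines $T_{OO}$. It also determines, for distinct $x,y\in O$, whether there is a walk from $x$ to $y$, and whether there is one whose interior nodes are all hidden. In continuous time, $x$ has an echo if and only if $S_{xx}$ is not a rational function.*

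The echo is also necessary.

**Proposition 3.1.** *Consider a continuous-time network with rationally independent delays in which $x$ has no echo and $y$ is a descendant of $x$. There is another network with rationally independent delays and the same $S_{xx},S_{yx}$ in which $x$ has no children.*

*Proof.* Both statements are proved in Section 6.6.

**Example 3.1.** *A hidden node $h$ has edges $x\to h$, $h\to x$ and $h\to y$, with real gains $a,b,c$ and delays $\tau_1,\tau_2,\tau_3$. All noises have unit variance. Thus $h$ is a confounder, a mediator and part of a loop. Find the effect of $X$ on $Y$.*

**Solution.** The observed quantities are

$$S_{xx}=\frac{1+b^2}{|1-ab\,z^{\tau_1+\tau_2}|^2},\qquad R_y=\frac{bc}{1+b^2}z^{\tau_3-\tau_2}+\frac{ac}{1+b^2}z^{\tau_1+\tau_3}.$$

The first term of $R_y$ is spurious and the second is biased. Steps 1 and 2 give $W=0$ and $G=ab\,z^{\tau_1+\tau_2}$. The two terms of $R_y$ lie in one coset, so the first is $B_y$. Step 4 returns $ac\,z^{\tau_1+\tau_3}$, the true effect.

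**Remarks** 1. Theorem 3.1 has no exceptional set of filters or gains.

2. It covers the copula model of [1], in which a Gaussian network is seen through unknown increasing transformations. Normal scores recover $X$ and $Y$ up to scale, so the effect is identified in standardized units.

3. The proof uses only (2.2). It therefore applies to linear Hawkes processes with delayed rational kernels, whose spectra have the same form [10].

## 4 Consistency and non-linear networks

We first return to the question of consistent testing. Call a class of networks *regular* if $X$ and $Y$ have integrable and square-integrable spectra, and the class is a countable union of compact parameter sets on each of which the graph is fixed and the covariances and $H_y(\omega)$ are continuous. The class of all non-resonant discrete-time networks with given $m,q$ and an echo at $x$ is regular. Indeed, for each graph and delay vector the admissible filter coefficients form an open set.

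**Proposition 4.1.** *Consider a regular class of Gaussian networks that are non-resonant for the same $m,q$ and have an echo at $x$. From one record of $(X,Y)$ one can test whether $x$ is an ancestor of $y$, and estimate $H_y(\omega)$, consistently at every member of the class.*

*Proof.* Section 6.7 combines Theorem 3.1 with minimum distance fitting.

This does not conflict with [1, Proposition 4.1], because the apparent cause in that counterexample has no echo.

Next we remove linearity. Let time range over a countable subgroup of $\mathbb R$ that contains the delays, and let

$$X_v(t)=f_v\big((X_u(t-\tau_e))_{e:u\to v},\ \varepsilon_v(t)\big). \tag{4.1}$$

The noises are independent, with laws that do not depend on $t$. The states lie in complete separable spaces with bounded metrics, for instance finite alphabets. The measurable maps $f_v$ are arbitrary, subject to the stability condition

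$$\mathbb E\,d\big(f_v(\xi,\varepsilon_v),f_v(\xi',\varepsilon_v)\big)\le\sum_e L_e\,d(\xi_e,\xi'_e), \tag{4.2}$$

where the matrix with entries $\sum_{e:u\to v}L_e$ has spectral radius below one.

The law of $(X,Y)$ determines two sets, which we call the *Granger lags* and the *Sims lags*:

$$\begin{aligned}\mathcal G&=\{s>0:\ X(0)\not\perp\!\!\!\perp X(-s)\mid (X(t))_{t<0,\ t\ne-s}\},\\ \mathcal S&=\{s:\ Y(0)\not\perp\!\!\!\perp X(-s)\mid (X(t))_{t\ne-s}\}.\end{aligned}$$

**Assumption 4.1.** *(i) In every integer relation $\sum_e c_e\tau_e=0$, the coefficients of the edges out of $x$ sum to zero. (ii) In the definitions of $\mathcal G$ and $\mathcal S$, variables that are d-connected in the time-unrolled graph are conditionally dependent.*

Part (ii) is faithfulness, for these two families only. Part (i) allows any relations among the other delays, which may all be equal. In any network it holds after adding a common latency to the edges out of $x$, for all but countably many values of that latency.

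**Theorem 4.1.** *Suppose that Assumption 4.1 holds and that the variables $X(t)$ are not mutually independent. Let $\Lambda$ be the group generated by $\{s: s,2s\in\mathcal G\}$, and put*

$$\mathcal E=\Lambda+(\mathcal G\cup\{0\}),\qquad \mathcal C=\{s\in\mathcal S:\ s+\mathcal E\not\subseteq\mathcal S\}.$$

*Then, for almost every path $\xi$ under the law of $X$,*

$$\mathbb P\big[Y(0)\in\cdot\mid \mathrm{do}(X=\xi)\big]=\mathbb P\big[Y(0)\in\cdot\mid X(-s)=\xi(-s),\ s\in\mathcal C\big].$$

*The left side is weakly continuous in $\xi$. Hence the law of $(X,Y)$ determines it on the whole support of $X$.*

*Proof.* See Section 6.8. As in the opening example, a Sims lag is spurious when it carries the full echo $\mathcal E$.

Bahadori and Liu sought variables on which to condition in order to cancel confounding. Theorem 4.1 finds them among the lagged values of the cause itself, and selects them from the observed law.

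## 5 Conclusion

With non-resonant delays, two spectra determine the effect of any series that has an echo, whatever the finite hidden network. For faithful non-linear networks, one generic latency suffices.

These are results on identification and consistency, and we have not proved finite-sample rates. The bound $M$ is very large, so in discrete time the guarantee concerns very long delays. Theorem 4.1 needs incommensurate delays and does not cover non-linear networks on an integer time grid. Efficient estimation, and error bounds when only short resonances are excluded, remain open.

## 6 Supplementary Materials

### 6.1 Basic facts

In a lifted network we write $a_e$ for the constant gains. Small gain makes all sums over walks absolutely convergent. Concatenations of return walks are walks, so it also gives $|G|<1$. For each edge $e$, fix a *counting functional* $n_e$ with $n_e(\gamma_e)=1$ and $n_e(\gamma_f)=0$ for $f\ne e$.

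**(F1)** *The support of $S_{vu}$ is the set of delays of treks from $u$ to $v$. Likewise, no terms cancel in a sum over walks.*

A trek of delay $\lambda$ has signed edge counts $n_e(\lambda)$. Its coefficient therefore has argument $\sum_e n_e(\lambda)\arg a_e$, which depends only on $\lambda$.

**(F2)** *$S_{pp}$ is constant if and only if $p$ has no echo.*

By (F1), $S_{pp}$ is constant exactly when all walks from any given node to $p$ have the same edge counts. A shortest such walk is a simple path, and no other walk from that node has the same counts.

To verify (3.1), let $T^0$ be the transfer matrix of the cut network and put $H_x=G$. Splitting each walk at its last departure from $x$ gives $T_{vw}=T^0_{vw}+H_vT_{xw}$. In particular $T_{xw}=T^0_{xw}/(1-G)$. Substitution in (2.2) gives (3.1). Taking $w=x$ gives

$$T_{xx}=\frac1{1-G},\qquad T_{yx}=\frac{H_y}{1-G}. \tag{6.1}$$

We will also use that if $f$ is smooth and positive, then $1/f$ and $\log f$ are supported in the group generated by $\operatorname{supp}f$. This holds because they are invariant under every translation of the torus that fixes $f$.

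### 6.2 Proof of Lemma 3.1

Let $E,E'$ be the two edge sets, let $E^*$ be their disjoint union, and let $\tau\in\mathbb R^{E^*}$ list all delays. Let $\mathcal L$ be the span of

$$\{c\in\{-2,\dots,2\}^{E^*}:\ |c\cdot\tau|\le8mq\}. \tag{6.2}$$

Put $\Gamma=\mathbb Z^{E^*}/(\mathcal L\cap\mathbb Z^{E^*})$. This group is finitely generated and torsion-free, so it is a lattice. Let $\gamma(c)$ be the class of $c$, and $\gamma_e$ the class of the $e$-th unit vector.

**Independence and positivity** We claim that no non-zero vector of $\mathcal L$ is supported in $E$, is supported in $E'$, or is non-negative.

A non-zero vector of a subspace is *elementary* if its support is minimal. For each non-zero vector of the subspace there is an elementary one whose non-zero entries have the same signs as the corresponding entries of that vector [17]. It therefore suffices to check elementary vectors.

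Choose a basis $v_1,\dots,v_r$ of $\mathcal L$ from (6.2), where $r\le2m$. On the zero coordinates of an elementary vector this basis has rank $r-1$. By Cramer's rule, the vector is proportional to $c=\sum_j\Delta_jv_j$, where the $\Delta_j$ are signed minors with $|\Delta_j|\le2^{r-1}(r-1)!$. Hence

$$\max_e|c_e|\le2^rr!\le M,\qquad |c\cdot\tau|\le4mq\,2^rr!\le M,$$

and $c\cdot\tau=0$ in continuous time. Non-resonance forbids $c$ to be supported in $E$ or in $E'$. Neither $c$ nor $-c$ is non-negative, because all delays are positive and in discrete time they exceed $M$. This proves the claim.

The $\gamma_e$ of each network are therefore linearly independent. Moreover, no non-trivial non-negative combination of all the $\gamma_e$ vanishes, so Gordan's theorem gives $\ell$. Choose an interval of frequencies on which both networks have small gain and no filter vanishes. Property 1 follows.

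**Identities** Suppose that

$$\sum_{c\in\{-1,0,1\}^{E^*}}r_c(\omega)\,e^{-i\omega\,c\cdot\tau}=0\quad\text{for all }\omega. \tag{6.3}$$

In continuous time let the $r_c$ be rational functions. In discrete time let them be trigonometric polynomials of degree at most $4mq$. We show that (6.3) remains true when its $c$-th term is multiplied by $z^{\gamma(c)}$.

In continuous time, distinct exponentials are linearly independent over the rational functions. So the terms with a given value of $c\cdot\tau$ sum to zero. In discrete time, expand the $r_c$; the terms with a given power of $e^{-i\omega}$ sum to zero. In both cases, two indices $c,c'$ in one group have $c-c'$ in (6.2). Thus $\gamma(c)=\gamma(c')$, and the whole group is multiplied by one monomial.

Each minor of $I-A$ has degree at most one in each edge weight. Also

$$S_{vu}=\frac{\sum_w\sigma_w\,\mathrm{adj}(I-A)_{vw}\,\overline{\mathrm{adj}(I-A)_{uw}}}{|\det(I-A)|^2}.$$

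In discrete time, clear the denominators of the at most $2m$ filters. The coefficients of the numerator and denominator then have degree at most $2mq$. Cross-multiplying $S_{vu}=S'_{vu}$ thus gives an identity of the form (6.3), and so does the vanishing of a minor. Properties 2 and 3 follow. ∎

### 6.3 Proof of Lemma 3.2

We may delete all nodes that are not ancestors of $x$. Write $\psi=1/\Psi_{xx}$, so that $1/S_{xx}=|1-G|^2\psi$.

Suppose that $\varphi$ vanishes on $\operatorname{supp}\Psi_{xx}$. The delays of two return walks with the same first edge differ by the delay of a trek from $x$ to $x$ in the cut network. So $\varphi$ takes finitely many values on $\operatorname{supp}G$. It vanishes on $\operatorname{supp}\psi$, and hence is bounded on $\operatorname{supp}(1/S_{xx})$.

The converse takes two steps.

**The numerator has no cancellation** Let $C_v$ be the minor of $I-A$ obtained by deleting column $x$ and row $v$. Cramer's rule gives $T^0_{xv}=\pm C_v/C_x$, so

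$$N\psi=|C_x|^2,\qquad N:=\sum_v\sigma_v|C_v|^2. \tag{6.4}$$

We claim that $\operatorname{supp}|C_x|^2\subseteq\operatorname{supp}N$.

A term of $C_v$ makes one choice at each node $u\ne x$. It either stays at $u$, with factor $1$, or follows an edge $e$ out of $u$, with factor $-a_ez^{\gamma_e}$. The resulting map $\pi$ must be a bijection onto the nodes other than $v$. A term of $|C_v|^2$ is a pair of such choices, with maps $\pi,\pi'$ and edge sets $F,F'$. It carries the sign of the permutation $\pi^{-1}\pi'$.

The exponent of this term determines $F\setminus F'$ and $F'\setminus F$. At the tails of these edges both choices are then known, because each of $F,F'$ has at most one edge out of any node. At all other nodes the choices agree. So the exponent determines $\pi^{-1}\pi'$. Each common edge contributes $|a_e|^2>0$. Thus all terms of $N$ with one exponent have the same argument, whatever $v$ is. This proves the claim.

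**Restriction to a circle** Let $\varphi$ be bounded on $\operatorname{supp}(1/S_{xx})$, and scale it to be integer-valued on $\Gamma$. For $z$ in the torus put

$$f_z(\zeta)=\sum_\lambda\hat f(\lambda)z^\lambda\zeta^{\varphi(\lambda)},\qquad|\zeta|=1.$$

This is the restriction of $f$ to a circle, so it respects products. For each function used below it is rational in $\zeta$.

The parts of $1/S_{xx}$ of degrees $1,0,-1$ are

$$P_1=-G\psi,\qquad P_0=(1+|G|^2)\psi,\qquad P_{-1}=-\bar G\psi.$$

Their restrictions are Laurent polynomials, since $\varphi$ is bounded on their supports. They satisfy

$$\psi^2-P_0\psi+P_1P_{-1}=0.$$

Hence $\psi_z$ has no pole in $\mathbb C\setminus\{0\}$, and is a Laurent polynomial too.

For almost every $z$, the highest power of $\zeta$ in $N_z$ is $\max\varphi(\operatorname{supp}N)$. By the claim, this is at least the highest power in $(|C_x|^2)_z$. By (6.4), $\psi_z$ contains no positive power. It is real on the unit circle, so it is constant. Therefore $(\Psi_{xx})_z$ is constant for almost every $z$, which means that $\varphi$ vanishes on $\operatorname{supp}\Psi_{xx}$. ∎

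### 6.4 Proof of Lemma 3.3

By (F2), the lemma is the case $p=x$, $\kappa=0$ of the following statement. Here every node counts as its own ancestor.

**Lemma 6.1.** *In a lifted network let $u$ be an ancestor of $p$ and let $\kappa\ge0$, with $\kappa>0$ if $u=p$. If*

$$S_{up}=cz^\lambda(\kappa+S_{pp}) \tag{6.5}$$

*for some $c\in\mathbb C$ and $\lambda\in\Gamma$, then $S_{pp}$ is constant.*

*Proof.* We use induction on the number of edges. By (F1), $c\ne0$.

**Case 1: $u=p$.** The function $cz^\lambda$ is positive, so $\lambda=0$. Then $(1-c)S_{pp}=c\kappa\ne0$, and $S_{pp}$ is constant. This covers networks without edges.

**Case 2: $u\ne p$ and $p$ lies on no cycle.** Let $e_1,\dots,e_k$ be the edges into $p$, with tails $p_1,\dots,p_k$. No walk to $u$ passes through $p$. So $n_{e_i}$ takes only the values $0$ and $-1$ on $\operatorname{supp}S_{up}$. If $p_i$ and $p_j$ had a common ancestor for some $i\ne j$, then $n_{e_i}$ would take both values $1$ and $-1$ on $\operatorname{supp}S_{pp}$. This contradicts (6.5).

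The $p_i$ therefore have disjoint sets of ancestors. Say $u$ is an ancestor of $p_1$. Then

$$S_{up}=\overline{a_{e_1}}\,z^{-\gamma_{e_1}}S_{up_1},\qquad S_{pp}=\sigma_p+\sum_i|a_{e_i}|^2S_{p_ip_i}.$$

Let $e$ be an edge between ancestors of $p_i$, where $i>1$. Then $n_e$ vanishes on $\operatorname{supp}S_{up}$. By (6.5) it is constant on $\operatorname{supp}S_{pp}$, and the constant is zero because this support contains $0$. By (F1), $S_{p_ip_i}$ is constant.

Now (6.5) reads $S_{up_1}=c'z^{\lambda'}(\kappa'+S_{p_1p_1})$ with $\kappa'>0$. The network of ancestors of $p_1$ has fewer edges. By induction $S_{p_1p_1}$ is constant, and hence so is $S_{pp}$.

**Case 3: $u\ne p$ and $p$ lies on a cycle.** We show that this cannot occur. Define $\Psi$, $G$, $H_u$ and degrees by cutting at $p$, so that $G\ne0$. By (3.1), equation (6.5) becomes

$$\Psi_{up}+(H_u\Psi_{pp}-G\Psi_{up})=cz^\lambda\big(\kappa|1-G|^2+\Psi_{pp}\big).$$

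The left side contains only the degrees $0$ and $1$, and its part of degree $0$ is $\Psi_{up}\ne0$. If $\kappa>0$, the right side contains two degrees that differ by $2$. So $\kappa=0$, the right side has a single degree, and

$$\Psi_{up}=cz^\lambda\Psi_{pp},\qquad H_u=cz^\lambda G.$$

The cut network has fewer edges, so $\Psi_{pp}$ is constant by induction. By (F2), every ancestor of $p$ has exactly one walk to $p$ in the cut network. Let $w$ be the weight of the walk from $u$. Then $\Psi_{uu}$ is constant, $\Psi_{up}=\bar w\,\Psi_{uu}$, and $\Psi_{pp}\ge\sigma_p+|w|^2\Psi_{uu}$. Consequently

$$wH_u=rG,\qquad r=|w|^2\Psi_{uu}/\Psi_{pp}\in(0,1).$$

Each return walk is determined by its first edge, so distinct return walks give distinct monomials of $G$. The function $wH_u$ is the sum of those monomials whose walks pass through $u$, with unchanged coefficients. It cannot equal $rG$ when $0<r<1$ and $G\ne0$. ∎

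### 6.5 Proof of Theorem 3.1

Lift both networks by Lemma 3.1 at a frequency in the interval. They have the same $S_{xx}$ and $S_{yx}$, so by (F2) the node $x$ has an echo in both. We show that $S_{xx}$, $S_{yx}$ and $\ell$ determine $G$ and $H_y$.

**Step 1.** By Lemma 3.2, $W$ is the span of $\operatorname{supp}\Psi_{xx}$. In particular $\chi$ vanishes on $W$.

**Step 2.** By (3.1),

$$\log S_{xx}=\log\Psi_{xx}+\sum_{k\ge1}\frac{G^k}{k}+\sum_{k\ge1}\frac{\bar G^k}{k}.$$

The first term is supported in $W$. The exponents of $G^k$ have degree $k$, so they lie outside $W$, and they have $\ell>0$. Those of $\bar G^k$ have $\ell<0$. Step 2 therefore returns $-\log(1-G)$.

**Step 3.** Let $W^+$ be the span of $\operatorname{supp}S_{xx}$. By (3.1) it lies in the span of $W$ and $\operatorname{supp}G$. Since $\chi$ is $0$ on $W$ and $1$ on $\operatorname{supp}G$, its restriction to $W^+$ is now known.

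Let $V_x$ be the set of ancestors of $x$, including $x$, and let $u\in V_x$. Appending a fixed walk from $u$ to $x$ turns every trek from $x$ to $u$ into a trek from $x$ to $x$. So $S_{ux}$, and hence $R_u$, is supported in one coset of $W^+$. Note that $R_x=1$.

Suppose that $y\notin V_x$. A walk that leaves $V_x$ never returns to it. Therefore

$$R_y=\sum_\pi w(\pi)R_{u(\pi)}, \tag{6.6}$$

where $\pi$ ranges over the walks to $y$ that start at some $u(\pi)\in V_x$ and leave $V_x$ on their first edge, and $w(\pi)$ is the weight of $\pi$.

The counting functionals of edges with head outside $V_x$ vanish on $W^+$ and on each $\operatorname{supp}R_u$ with $u\in V_x$. Walks $\pi$ with different edge counts thus contribute to different cosets. Walks with equal counts have the same first edge and the same weight. Hence each non-zero piece of $R_y$ has the form

$$bz^\mu R_u,\qquad b\ne0,\quad u\in V_x,\quad \chi(\mu)=\mathbf 1\{u=x\}.$$

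If $y\in V_x$ the same is true, with a single piece and $u=y$, $b=1$, $\mu=0$.

When $u=x$, the piece is a monomial of degree $1$. When $u\ne x$, it is not a monomial, by Lemma 3.3. In that case it contains only the degrees $0$ and $1$, and its part of degree $0$ is $bz^\mu B_u$. This part is non-zero by (F1), because $u$ is an ancestor of $x$ in the cut network. Step 3 therefore returns exactly the part of $R_y$ of degree $0$, which is $B_y$.

**Step 4.** Equations (3.1) and (6.1) now give $H_y$, $T_{xx}$ and $T_{yx}$.

These functions thus agree in the two lifted networks. Evaluating at $z=1$ shows that they agree in the original networks on an interval of frequencies. They are meromorphic in $\omega$, so they agree everywhere. ∎

### 6.6 Proofs of Corollary 3.1 and Proposition 3.1

**Corollary 3.1** Theorem 3.1 determines each column of $T_{OO}$. (Its first two steps determine $T_{xx}$ from $S_{xx}$ alone.) With $U$ the set of hidden nodes,

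$$I-T_{OO}^{-1}=A_{OO}+A_{OU}(I-A_{UU})^{-1}A_{UO}.$$

For $x\ne y$, the $(y,x)$ entry of this matrix sums the walks from $x$ to $y$ with hidden interior, while $T_{yx}$ sums all walks. Up to sign, each is a ratio of minors of $I-A$. By Lemma 3.1(3) and (F1), each vanishes identically exactly when there is no such walk.

If $x$ has no echo, $S_{xx}$ is a finite sum of terms $\sigma_v\prod_e|a_e|^2$, and so is rational. Conversely, suppose that $S_{xx}$ is rational in continuous time. This is an identity of the form (6.3), so the lifted $S_{xx}$ is constant. By (F2) there is no echo. ∎

**Proposition 3.1** Since $x$ lies on no cycle, $y\notin V_x$. Choose $\tau_0>0$ outside the rational span of the delays, and modify the network as follows.

1. Double the filter of every edge leaving $V_x$, and add $\tau_0$ to its delay.
2. Rename $x$ as a hidden node $h$.
3. Add a new childless node $x$, with one incoming edge $h\to x$ of gain $1/2$ and delay $\tau_0$. Give it the rational noise spectrum $\frac34S_{xx}$.

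The new delays are rationally independent. No changed edge lies on a cycle, so stability and small gain persist. The spectrum of the new $X$ is $\frac14S_{xx}+\frac34S_{xx}$. Every walk from $V_x$ to $y$ uses exactly one changed edge. The new cross-spectrum is therefore $2e^{-i\omega\tau_0}\,S_{yx}\cdot\frac12e^{i\omega\tau_0}=S_{yx}$. ∎

### 6.7 Proof of Proposition 4.1

We use the selection argument of [4]. List the covariances of $X(t)$ and of $Y(t)$ with $X(0)$ as $k_1,k_2,\dots$. Here $t$ ranges over the integers in discrete time and the rationals in continuous time, and the $j$-th lag has absolute value at most $j$. This list determines $S_{xx}$ and $S_{yx}$. Use the distance

$$d(k,k')=\sum_j2^{-j}\min(1,|k_j-k'_j|).$$

Let $\hat k$ be the sample covariances from a record of length $n$. For Gaussian series with square-integrable spectra, their mean squared errors are $O(1/n)$ uniformly over lags up to $n/2$. Thus $\mathbb E\,d(\hat k,k)=O(n^{-1/2})$.

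Let $\mathcal K_1,\mathcal K_2,\dots$ be the compact sets that make up the class. Select the first one containing a network within distance $n^{-1/4}$ of $\hat k$, and report a best fit in it. If there is none, report anything.

Let $\mathcal K_j$ be the first set containing a network with exactly the true covariances. By compactness, the finitely many earlier sets lie at positive distance from $k$. So $\mathcal K_j$ is selected with probability tending to one. By Theorem 3.1, every exact fit has the true $T_{yx}$ and $H_y$. By Section 6.6, the graph of $\mathcal K_j$ then states correctly whether $x$ is an ancestor of $y$. Finally, the best fit approaches the set of exact fits in probability, and $H_y(\omega)$ is continuous on $\mathcal K_j$. ∎

### 6.8 Proof of Theorem 4.1

**Solutions** Iterate (4.1) from a constant configuration. By (4.2), the iterates converge geometrically in mean, and hence almost surely. Each $X_v(t)$ is therefore a function of the noises of its ancestors.

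Now iterate with the series $X$ clamped to $\xi$. This gives a function $F_{v,t}(\xi,\varepsilon)$, whose law is the interventional law when $v\ne x$. It involves only the values of $\xi$ and the noises met by tracing back from $(v,t)$ until an earlier copy of $x$ is reached. The same contraction estimate shows that $X_v(t)=F_{v,t}(X,\varepsilon)$ almost surely. It also shows that $F_{v,t}$ is continuous in mean as a function of $\xi$, for the product topology. This proves the continuity statement.

**Layers and blocks** By Assumption 4.1(i), there is a $\mathbb Q$-linear map $\chi:\mathbb R\to\mathbb Q$ equal to $1$ on the delays out of $x$ and to $0$ on the others. Call $\chi(t)$ the *layer* of time $t$. An edge out of $x$ raises the layer by one, and other edges preserve it. Define the following sets.

- $\mathcal P_x$ is the set of delays of return walks.
- $\mathcal P_y$ is the set of delays of walks from $x$ to $y$ that do not return to $x$.
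- $\Lambda_0$ is the group generated by the delays of treks from $x$ to $x$ in the cut network.
- $\mathcal B$ is $\Lambda_0$ plus the set of delays of treks from $x$ to $y$ in the cut network.
- $\mathcal E_0=\Lambda_0+(\mathcal P_x\cup\{0\})$.

Then $\chi=0$ on $\Lambda_0$ and $\mathcal B$, while $\chi=1$ on $\mathcal P_x$ and $\mathcal P_y$.

For $u\in V_x$, the delays of all walks from $u$ to $x$ in the cut network lie in one coset $p_u$ of $\Lambda_0$. Assign $(u,t)$ and its noise to the *block* $t+p_u$. Edges within $V_x$ preserve the block unless they leave $x$. So for any union $J$ of cosets, $X(J)$ is a function of the noises $\varepsilon_J$ of those blocks and of the inputs $X(J-\mathcal P_x)$.

If $\mathcal E_0=\{0\}$, the $X(t)$ are functions of disjoint sets of noises, contrary to the hypothesis. Hence $\mathcal E_0\ne\{0\}$.

**Upper bounds on the lag sets** Let $J$ be a union of cosets in layer $0$, and let $\mathcal F$ be generated by the noises of all other blocks. The input $I=X(J-\mathcal P_x)$ lies in layer $-1$, so it is $\mathcal F$-measurable. Thus $(\varepsilon_J,X(J))$ is independent of $\mathcal F$ given $I$, and so

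$$\varepsilon_J\perp\!\!\!\perp\mathcal F\mid I,\,X(J).$$

By induction over the positive layers, all of $X$ is a function of $\mathcal F$ and $X(J)$. The conditional law of $\varepsilon_J$ given $X$ therefore depends only on $I$ and $X(J)$.

Take $J=-\mathcal B$. The variable $Y(0)$ is a function of $X(-\mathcal P_y)$, of $\varepsilon_J$, and of noises at nodes outside $V_x$. The last are independent of all block noises. It follows that

$$\mathcal S\subseteq\mathcal P_y\cup(\mathcal B+\mathcal E_0). \tag{6.7}$$

Next take $J=\Lambda_0$, and let $I^-$ and $X^-$ be the parts of $I$ and $X(J)$ before time $0$. Since delays are positive, $(X(0),X^-)$ is a function of $\varepsilon_J$ and $I^-$. Hence $X(0)$ is independent of $\mathcal F$ given $(I^-,X^-)$. The whole past of $X$ is a function of $\mathcal F$ and $X^-$. It follows that

$$\mathcal G\subseteq\mathcal E_0. \tag{6.8}$$

**Lower bounds on the lag sets** Two variables are d-connected if they are joined by a walk, with edges in either direction, whose colliders are all conditioned on and whose other interior nodes are not. A non-trivial trek of the cut network has no interior copy of $x$, and it points into each endpoint that is a copy of $x$.

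Let $s>0$ be the delay of such a trek from $x$ to $x$. One copy of the trek connects $X(0)$ to $X(-s)$. Two copies connect $X(0)$ to $X(-2s)$ through the collider $X(-s)$. By faithfulness, $s,2s\in\mathcal G$. Conversely, if $s,2s\in\mathcal G$, then (6.8) gives $\chi(s),2\chi(s)\in\{0,1\}$. Thus $\chi(s)=0$ and $s\in\Lambda_0$. This proves $\Lambda=\Lambda_0$. Return walks are d-connecting, so $\mathcal P_x\subseteq\mathcal G$. Together with (6.8), this gives $\mathcal E=\mathcal E_0$.

For $s\in\mathcal P_y$, a directed walk connects $X(-s)$ to $Y(0)$. For $s\in\mathcal B+\mathcal E$, join $Y(0)$ to $X(-s)$ by a chain of treks of the cut network, followed by at most one reversed return walk. Stop at the first visit to $X(-s)$. The colliders are exactly the interior copies of $x$, so this walk is d-connecting. Equality therefore holds in (6.7).

**The causal lags** We have shown that $\chi\in\{0,1\}$ on $\mathcal S$, and that the part with $\chi=0$ is $\mathcal B$. Every $s\in\mathcal B$ satisfies $s+\mathcal E\subseteq\mathcal S$. Now let $s\in\mathcal S$ have $\chi(s)=1$.

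- If $\mathcal P_x\ne\emptyset$, then $s+\mathcal E$ contains an element with $\chi=2$, which is not in $\mathcal S$.
- If $\mathcal P_x=\emptyset$, then $\mathcal E=\Lambda\ne\{0\}$, so $s+\mathcal E$ contains a negative element with $\chi=1$. This element is not in $\mathcal S$, whose part with $\chi=1$ is then $\mathcal P_y\subset(0,\infty)$.

Thus $\mathcal C=\{s\in\mathcal S:\chi(s)=1\}$, and this set contains $\mathcal P_y$.

Finally, $Y(0)=F_{y,0}(X,\varepsilon)$ involves only $X(-\mathcal P_y)$ and noises in layer $0$. These noises are independent of $X(-\mathcal C)$, which lies in layer $-1$. So the conditional law of $Y(0)$ given $X(-\mathcal C)=\xi(-\mathcal C)$ is the law of $F_{y,0}(\xi,\varepsilon)$, which is the law under $\mathrm{do}(X=\xi)$. ∎
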